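\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\Rb}{\mathbb{R}}

\title{Data processing for $\chi^2$-divergence matrices via level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derumigny and Schmidt-Hieber showed that a Markov kernel can only decrease the $\chi^2$-divergence matrix in the positive semi-definite order. We prove this theorem, for arbitrary kernels and without integrability assumptions, by evaluating the kernel on a level set and integrating over the level. The only inequality in the argument is $ku\le\max(u,0)$ for $0\le k\le1$. It needs no conditional expectation, no Jensen or Cauchy--Schwarz inequality, no truncation and no scalar data-processing inequality.
\end{abstract}

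\section{Introduction}

A basic requirement for a measure of statistical information is that processing the observations cannot increase it. For the $\chi^2$-divergence between two probability measures, this is classical. Derumigny and Schmidt-Hieber \cite[Theorem 4.1]{DS} established the same property for the $\chi^2$-divergence matrix, which describes the position of several measures relative to a reference measure. The result allows lower bounds on the bias-variance trade-off to be computed in a more tractable statistical model \cite{DSbv}.

\medskip

The aim of this note is to derive the matrix inequality directly from the definition of the processed measures. The proof consists of one line of computation followed by an integration over a real parameter.

\medskip

Two proofs are given in \cite{DS}. The first starts from the scalar inequality and extends it to signed measures through the Jordan decomposition. The second uses the Cauchy--Schwarz inequality and is restricted to dominated kernels. The shortest earlier route that we know of is the standard one for $f$-divergences, which represents the processed likelihood ratio as a conditional expectation and applies the conditional Jensen inequality, see for instance \cite[Theorem 5.18]{Lin}. It carries over to matrices. The closely related contraction of $L^k$-norms of score functions is proved in \cite[Theorem 5.2]{AJLS}. For two probability measures, \cite{SW} recently replaced conditioning by Jensen's inequality for the perspective function and an approximation by finite partitions.

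\medskip

The device used here is also classical. Reducing convex functions to the functions $u\mapsto\max(u-t,0)$ goes back at least to \cite{HLP}. It leads to the representation of $f$-divergences as mixtures of quantities from binary testing, see \cite{Liese} for the history. Closest to our argument is the work of Liese and Vajda \cite{LV}, who deduce data processing for two probability measures from that representation. Frenkel \cite{Frenkel} follows the same strategy for the quantum relative entropy. Our contribution is to apply the device to a signed linear combination of likelihood ratios. This gives the whole matrix inequality at once, and the representation theorem reduces to the formula for the area of a triangle.

\medskip

Section~\ref{sec:def} recalls the definitions, and Section~\ref{sec:dpi} contains the theorem with its complete proof. Section~\ref{sec:comp}, which is not needed for the proof, compares the ingredients with those of the earlier arguments.

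\medskip

\noindent
\textit{Notation:} We set $u_+:=\max(u,0)$ and $u_+^2:=(u_+)^2$. Radon--Nikodym derivatives are taken to be finite everywhere.

\section{Divergence matrices and Markov kernels}
\label{sec:def}

Let $Q_0,\dots,Q_M$ be probability measures on a measurable space $\Omega$ with $Q_j\ll Q_0$ for all $j$. The matrix $\chi^2(Q_0|Q_1,\dots,Q_M)$ has the entries
\[
    \int\frac{dQ_j}{dQ_0}\,dQ_k-1,\qquad 1\le j,k\le M.
\]
All entries are finite as soon as the diagonal ones are, since the likelihood ratios are then square-integrable. In that case, expanding the square gives, for $v\in\Rb^M$,
\begin{equation}\label{eq:form}
    v^\top\chi^2(Q_0|Q_1,\dots,Q_M)\,v
    =\int\bigg(\sum_{j=1}^M v_j\Big(\frac{dQ_j}{dQ_0}-1\Big)\bigg)^2dQ_0 .
\end{equation}
If some entries are infinite, the quadratic form is understood as the right-hand side of \eqref{eq:form}, with values in $[0,+\infty]$. This is also the quantity bounded in the proofs in \cite{DS}. For two divergence matrices, $A\le A'$ means that $v^\top Av\le v^\top A'v$ for all $v$. For finite entries, this is the usual positive semi-definite order.

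\medskip

A Markov kernel $K$ from $\Omega$ to a measurable space $\Omega'$ assigns to each $x\in\Omega$ a probability measure $K(\cdot,x)$ on $\Omega'$, such that $K(B,\cdot)$ is measurable for every measurable set $B$. It acts on probability measures by
\begin{equation}\label{eq:kernel}
    KQ(B):=\int K(B,\cdot)\,dQ .
\end{equation}
Domination is preserved. Indeed, if $KQ_0(B)=0$, then $K(B,\cdot)$ vanishes $Q_0$-almost everywhere, hence $Q_j$-almost everywhere, and so $KQ_j(B)=0$.

\section{Data processing inequality}
\label{sec:dpi}

\begin{thm}[{\cite[Theorem 4.1]{DS}}]\label{thm:main}
For all probability measures $Q_0,\dots,Q_M$ with $Q_1,\dots,Q_M\ll Q_0$ and every Markov kernel $K$,
\[
    \chi^2(KQ_0|KQ_1,\dots,KQ_M)\le\chi^2(Q_0|Q_1,\dots,Q_M).
\]
\end{thm}

\begin{proof}
Write $P_j:=KQ_j$, fix $v\in\Rb^M$ and consider the integrable functions
\[
    f:=\sum_{j=1}^M v_j\Big(\frac{dQ_j}{dQ_0}-1\Big),
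    \qquad
    g:=\sum_{j=1}^M v_j\Big(\frac{dP_j}{dP_0}-1\Big).
\]
For $t>0$ and $B:=\{g>t\}$, Equation~\eqref{eq:kernel} and $0\le K(B,\cdot)\le1$ give
\begin{align*}
    \int(g-t)_+\,dP_0
    &=\sum_{j=1}^M v_j\big(P_j(B)-P_0(B)\big)-tP_0(B)\\
    &=\int K(B,\cdot)\,(f-t)\,dQ_0
    \;\le\;\int(f-t)_+\,dQ_0 .
\end{align*}
Integrate the two outer terms over $t>0$. Since $\int_0^\infty(u-t)_+\,dt=u_+^2/2$, Tonelli's theorem yields $\int g_+^2\,dP_0\le\int f_+^2\,dQ_0$. Adding the same inequality for $-v$, we obtain $\int g^2\,dP_0\le\int f^2\,dQ_0$. By \eqref{eq:form}, this is the claim.
\end{proof}

Every term in the last display is finite, and afterwards only non-negative quantities are integrated and added. Infinite divergences therefore need no separate treatment. Taking for $v$ the coordinate vectors shows that the processed matrix is finite whenever the original one is. If a second kernel maps each $KQ_j$ back to $Q_j$, as happens for an invertible transformation, two applications of the theorem give equality.

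\section{Comparison with earlier proofs}
\label{sec:comp}

Beyond the existence of the likelihood ratios, which the statement already requires, the proof above uses linearity and monotonicity of the integral and one exchange of non-negative integrals.

\medskip

The argument by conditioning has three steps. One constructs a pair $(X,Y)$ with joint law $K(dy,x)\,Q_0(dx)$, verifies that $g(Y)=E[f(X)|Y]$, and invokes
\begin{equation}\label{eq:jensen}
    E\big[E[f(X)|Y]^2\big]\le E\big[f(X)^2\big].
\end{equation}
This is also brief to write down. However, \eqref{eq:jensen} is itself Theorem~\ref{thm:main} for the measures $K(dy,x)\,Q_j(dx)$ and the deterministic kernel $(x,y)\mapsto y$. The first two steps thus reduce the theorem to a special case, which is then taken from the conditional Jensen inequality or from the theory of $L^2$-projections. One can instead expand $E[(f(X)-g(Y))^2]\ge0$, or insert $g$ into the variational formula for the $\chi^2$-divergence. Both variants need an additional approximation step, because square-integrability of $g$ is part of what has to be shown. The first proof in \cite{DS} also rests on a special case of the theorem, namely $M=1$. The proof in Section~\ref{sec:dpi} involves neither a reduction nor an approximation.

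\medskip

There is also a precise sense in which it uses less. All the arguments just described depend on $K(\cdot,x)$ being a measure, whereas ours looks at one set $B$ at a time and never uses additivity in $B$.

\begin{prop}\label{prop:tests}
Let $Q_0,\dots,Q_M$ and $P_0,\dots,P_M$ be probability measures on $\Omega$ and $\Omega'$, respectively, with $Q_j\ll Q_0$ for all $j$. Suppose that for each measurable $B\subset\Omega'$ there is a measurable function $\varphi_B:\Omega\to[0,1]$ with
\begin{equation}\label{eq:tests}
    P_j(B)=\int\varphi_B\,dQ_j,\qquad j=0,\dots,M.
\end{equation}
Then $P_j\ll P_0$ for all $j$ and $\chi^2(P_0|P_1,\dots,P_M)\le\chi^2(Q_0|Q_1,\dots,Q_M)$. Moreover, \eqref{eq:tests} can hold even though no Markov kernel maps every $Q_j$ to $P_j$.
\end{prop}

\begin{proof}
For the first part, replace $K(B,\cdot)$ by $\varphi_B$ in Sections~\ref{sec:def} and~\ref{sec:dpi}.

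For the second part, take $\Omega=\{1,2,3,*\}$ and $\Omega'=\{1,2,3\}$. For $j=1,2,3$, let $Q_j$ be uniform on $\{j,*\}$ and let $P_j$ be uniform on $\Omega'\setminus\{j\}$. Let $Q_0$ and $P_0$ be the respective averages of these three measures. If $B$ has one or two elements, set $\varphi_B(j):=1-\mathbf 1_B(j)$ and $\varphi_B(*):=|B|-1$. Then
\[
    \int\varphi_B\,dQ_j=\frac{|B|-\mathbf 1_B(j)}{2}=P_j(B),\qquad j=1,2,3,
\]
and the case $j=0$ follows by averaging. For $B=\emptyset$ and $B=\Omega'$, take the constants $0$ and $1$. Hence \eqref{eq:tests} holds. A kernel with $KQ_j=P_j$ would satisfy $K(\{j\},*)\le2P_j(\{j\})=0$ for $j=1,2,3$, contradicting $K(\Omega',*)=1$.
\end{proof}

In this example, the level-set argument applies unchanged, although there is no kernel from which to build the pair $(X,Y)$. We include the proposition only to separate the two methods, and the notions behind it are known. Condition~\eqref{eq:tests} is the comparison of experiments by testing problems \cite{Blackwell,Torgersen}. For the related linear convex order, see \cite{KM,Chen}. The obstruction in the example is an instance of the description of degraded erasure channels by the Doeblin coefficient, see \cite{MS}.

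\section{Conclusion}

The data-processing inequality for the $\chi^2$-divergence matrix follows from two facts: processing is linear in the measure, and a Markov kernel takes values in $[0,1]$. Level sets make the quadratic problem linear, so signed coefficients, undominated kernels and infinite divergences are all covered by the same computation.

\end{document}
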